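# Minimax Meta Reinforcement Learning from Finitely Many Tasks – a Trajectory Density Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training tasks a meta reinforcement learning agent needs in order to be nearly Bayes optimal. Given $n$ tasks from an $\alpha$-Hölder prior in dimension $d$, Rimon, Tamar and Adler bounded the regret by order $C_{max}T(\log n/n)^{\alpha/(2\alpha+d)}$, where $T$ is the horizon. We improve this to order

$$C_{max}T\cdot\min\left\{\sqrt{\frac{K\,T\log|\mathcal A|}{n}},\ n^{-\frac{\alpha}{2\alpha+d}}\right\},$$

where $\mathcal A$ is the action set and $\log K$ is the Sibson information that a trajectory carries about its task. A lower bound matches this rate in $n$, $K$, $T$ and $|\mathcal A|$ simultaneously, with no logarithmic gap. The first branch needs no smoothness, parametrization or restriction on the state space. It gives the rate $n^{-1/2}$ for every prior over tabular MDPs, with a constant that is polynomial in $T$ for fixed $d$. For priors near a set of low dimension, linear or not, we also determine the optimal exponent of $n$. The method is to estimate the density of trajectories pessimistically.

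## 1 Introduction

A meta reinforcement learning (meta RL) agent trains on $n$ tasks drawn from an unknown prior, and then acts for $T$ steps in a fresh task. Its benchmark is the Bayes-optimal policy, the best history-dependent policy for the true prior. We ask how fast the gap to this benchmark can shrink with $n$.

Tamar, Soudry and Zisselman [2] gave the first answers, by regularizing the policy. For general priors their bounds are exponential in $T$. Rimon, Tamar and Adler [1] proposed to plan against a kernel density estimate (KDE) of the prior. Their bound is linear in $T$, but it needs a smooth prior, and its exponent $\alpha/(2\alpha+d)$ deteriorates with the dimension.

Estimating the prior can be much harder than acting well under it. Suppose that a task is a Bernoulli bandit. In $T$ pulls, an agent can typically locate the mean of an arm only to within about $T^{-1/2}$. Much finer features of the prior have little effect on any policy, yet a density estimation bound pays for all of them.

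We therefore estimate the distribution of *trajectories*, and we do so from below. The resulting rule trains on the sampled tasks, but discounts the return of a trajectory according to how sharply it identifies the training task that produced it. Our results are as follows.

- We bound the regret by the information that trajectories reveal about the task (Theorem 6). At the price of a logarithm, only the information gathered by the Bayes-optimal policy matters.
- We prove a matching lower bound, both with and without smoothness of the prior (Theorem 7).
- For tabular tasks, we replace the exponent $\alpha/(2\alpha+d)$ by $1/2$, for every prior (Corollary 8).
- For finite action sets and priors near a $k$-dimensional set, we replace the exponent of [1], which is at most $1/(k+2)$, by $\min\{1/2,1/k\}$. Under Hellinger regularity it becomes $\min\{1/2,2/k\}$. Both exponents are optimal (Theorem 9).

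## 2 Background

**Notations.** Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The positive part $z_+$ is taken coordinatewise. All spaces are standard Borel. As in [1], we take the optimal policies that we refer to as existing. We also take suprema over policies to be measurable.

### 2.1 Markov Decision Processes

The tasks are Markov decision processes (MDPs). They share a state space $\mathcal S$, an action space $\mathcal A$ with at least two elements, a cost space $\mathcal C\subset[0,C_{max}]$, and an episode length $H$. The state is redrawn from the initial distribution every $H$ steps. A policy $\pi$ maps each history $h_t=(s_0,a_0,c_0,\dots,s_t)$ to a distribution over actions. We call $h=h_T$ the trajectory, and set

$$B=C_{max}T,\qquad r(h)=1-\frac1B\sum_{t=0}^{T-1}c_t\in[0,1].$$

### 2.2 Sibson Information

Let $\theta\sim f$, and let $h$ have law $P_\theta$ given $\theta$. If $f$-almost every $P_\theta$ has a density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, put

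$$K=\left(\int\sqrt{\mathbb E_{\theta\sim f}\,p_\theta(h)^2}\;d\nu(h)\right)^2 .$$

Otherwise put $K=\infty$. The value does not depend on $\nu$, and $\log K$ is Sibson's mutual information of order two [3]. Jensen's inequality gives $K\ge1$. With $p_f=\mathbb E_\theta\, p_\theta$, Cauchy–Schwarz gives

$$K\le\mathbb E_\theta\int \frac{p_\theta^2}{p_f}\,d\nu. \tag{1}$$

In particular, for any constant $S$ and probability measure $Q$,

$$P_\theta\le S\,Q\ \text{ for all }\theta\quad\Longrightarrow\quad K\le S. \tag{2}$$

One may read $K$ as the effective number of tasks that $h$ can tell apart.

### 2.3 Concentration

**Theorem 1 (McDiarmid [4]).** Let $G$ be a function of $m$ independent variables that changes by at most $2/m$ when one variable is replaced. With probability at least $1-\delta$, we have $G\le\mathbb EG+\sqrt{2\log(1/\delta)/m}$.

## 3 Problem Statement

We use the model of [1]. A known map $g$ assigns an MDP to each parameter $\theta\in\Theta$. We write $P_\theta(\cdot,\cdot\mid s,a)$ for its joint law of the cost and the next state.

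**Example 1 (Tabular tasks).** The sets $\mathcal S,\mathcal A,\mathcal C$ are finite and the initial distribution is fixed. The parameter lists all transition and cost probabilities, so $d=|\mathcal S|^2|\mathcal A|+|\mathcal S||\mathcal A||\mathcal C|$.

**Example 2 (Gaussian dynamics).** The costs and the initial distribution are fixed. The next state has law $\mathcal N(\mu_\theta(s,a),\mathrm{Id})$, where $\mu_\theta(s,a)$ is $C_g$-Lipschitz in $\theta$.

### 3.1 The Learning Problem

Let $P^\pi_\theta$ be the law of the trajectory of $\pi$ in $g(\theta)$. Define $V_\theta(\pi)=\int r\,dP_\theta^\pi$ and $V(\pi)=\mathbb E_{\theta\sim f}V_\theta(\pi)$. The expected cumulative cost is $\mathcal L_f(\pi)=B(1-V(\pi))$, and a Bayes-optimal policy $\pi_{BO}$ minimizes it.

The learner sees $\theta_1,\dots,\theta_n$, drawn independently from $f$, and seeks a policy with small regret

$$\mathcal R(\pi)=\mathcal L_f(\pi)-\mathcal L_f(\pi_{BO})=B\big(V(\pi_{BO})-V(\pi)\big).$$

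We write $K(\pi)$ for the quantity of Section 2.2 applied to the family $P^\pi_\theta$.

The following is the hypothesis of the main theorem of [1]. We use it only where stated.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is bounded, with volume $|\Theta|$. The prior has a density, vanishing outside $\Theta$, that satisfies $|f(\theta)-f(\theta')|\le C_\alpha\|\theta-\theta'\|^\alpha$ on $\mathbb R^d$, where $0<\alpha\le1$.

## 4 Generalization Bounds

We first analyze policies trained on $m$ tasks, and then combine them. All proofs are in the appendix.

For $\lambda\ge1/2$, define a norm on $\mathbb R^m$ by

$$\|x\|_{(\lambda)}=\max_{u\in U}\sum_i u_i|x_i|,\qquad U=\Big\{u\in[0,1]^m:\sum_iu_i^2\le8\lambda\Big\}.$$

It is nondecreasing in each $|x_i|$, and

$$\|x\|_{(\lambda)}\le\min\big\{\|x\|_1,\ \sqrt{8\lambda}\,\|x\|\big\}. \tag{3}$$

Given a policy $\pi$, let $x_i=dP^\pi_{\theta_i}/d\nu$, where $\nu$ dominates these $m$ laws. Our estimate of the trajectory density is $\frac1m(\sum_ix_i-\|x\|_{(\lambda)})$. The corresponding value estimate and expected penalty are

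$$\underline V(\pi)=\frac1m\int r(h)\Big(\sum_ix_i(h)-\|x(h)\|_{(\lambda)}\Big)d\nu,\qquad \Psi_\lambda(\pi)=\frac1m\,\mathbb E\int\|x(h)\|_{(\lambda)}\,d\nu .$$

By homogeneity, neither depends on $\nu$. To interpret $\underline V$, let $\mathrm{post}(h)=x(h)/\sum_ix_i(h)$ be the posterior over the training tasks. Then

$$\underline V(\pi)=\frac1m\sum_i\mathbb E_{h\sim P^\pi_{\theta_i}}\Big[r(h)\big(1-\|\mathrm{post}(h)\|_{(\lambda)}\big)\Big].$$

A trajectory that is compatible with at most $8\lambda$ training tasks earns nothing. A trajectory with a diffuse posterior keeps almost all of its return.

Fix a reference policy $\pi_0$ and a number $\kappa\ge1$. Let $\Pi_\kappa$ consist of the policies with $\pi(\cdot\mid h_t)\le\kappa\,\pi_0(\cdot\mid h_t)$ at every history, and let

$$\widehat\pi_\lambda\in\arg\max_{\pi\in\Pi_\kappa}\underline V(\pi).$$

When $\mathcal A$ is finite we always take $\pi_0$ uniform and $\kappa=|\mathcal A|$. In that case $\Pi_\kappa$ contains every history-dependent policy.

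The first lemma says that the penalty absorbs all but an exponentially small part of the sampling noise. It is invariant under scaling, so it needs no bound on the likelihoods.

**Lemma 2.** Let $\Phi(z)=\big(\sum_iz_i-\|z_+\|_{(\lambda)}\big)_+$. For every $z\in\mathbb R^m$ and independent uniform signs $\epsilon_i$,

$$\mathbb E\,\Phi(\epsilon_1z_1,\dots,\epsilon_mz_m)\le\tfrac12e^{-\lambda}\|z\|_{(\lambda)}.$$

We apply this at each trajectory separately and integrate. Uniformity over policies then costs only the factor $\kappa^T$, although the number of deterministic policies may be doubly exponential in $T$, or infinite.

**Lemma 3.** For every prior and every $\pi\in\Pi_\kappa$, with probability at least $1-\delta$,

$$V(\pi)-V(\widehat\pi_\lambda)\le\Psi_\lambda(\pi)+\kappa^Te^{-\lambda}\,\Psi_\lambda(\pi_0)+\sqrt{2\log(1/\delta)/m}.$$

**Lemma 4.** Every policy satisfies $\Psi_\lambda(\pi)\le\min\{1,\sqrt{8\lambda K(\pi)/m}\}$.

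When trajectories are very informative, smoothing the prior as in [1] remains useful. Let $\widehat f_G$ be the Gaussian KDE with bandwidth $m^{-1/(2\alpha+d)}$, and let $\widehat\pi_G$ maximize $\int_\Theta V_\theta(\pi)\widehat f_G(\theta)\,d\theta$. The classical $L_1$ analysis of the KDE [5] removes the logarithm from the bound of [1].

**Lemma 5.** Let Assumption 1 hold, and put $C_f=C_\alpha d^{\alpha/2}|\Theta|+|\Theta|^{1/2}$. With probability at least $1-\delta$,

$$V(\pi_{BO})-V(\widehat\pi_G)\le C_f\,m^{-\frac{\alpha}{2\alpha+d}}+\sqrt{2\log(1/\delta)/m}.$$

Our learner proceeds as follows. We take $n=2m$ even, discarding a task if necessary.

1. If $\mathcal A$ is finite, compute $\widehat\pi_{\lambda_1}$ and $\widehat\pi_{\lambda_2}$ from the first $m$ tasks, where $\lambda_1=T\log|\mathcal A|$ and $\lambda_2=\lambda_1+\log n$.
2. If $\Theta\subset\mathbb R^d$ and an exponent $\alpha$ is supplied, also compute $\widehat\pi_G$ from these tasks.
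3. Return the candidate $\widehat\pi$ with the lowest average expected cost on the other $m$ tasks.

The learner does not need to know any $K(\pi)$. The following is our main result.

**Theorem 6.** For every $g$ and every prior $f$, with probability at least $1-\delta$,

$$\mathcal R(\widehat\pi)\le C_{max}T\left(\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}+4\sqrt{\frac{\log(3/\delta)}n}\right),$$

where, with $\bar K=\max\{K(\pi_{BO}),K(\pi_0)\}$,

$$\varepsilon_1=8\sqrt{\frac{\bar K\,T\log|\mathcal A|}{n}},\qquad \varepsilon_2=5\sqrt{\frac{K(\pi_{BO})\,(T\log|\mathcal A|+\log n)}{n}},\qquad \varepsilon_3=2C_f\,n^{-\frac\alpha{2\alpha+d}}.$$

Here $\varepsilon_1=\varepsilon_2=\infty$ if $\mathcal A$ is infinite, and $\varepsilon_3=\infty$ unless Assumption 1 holds for the supplied $\alpha$.

We now compare with earlier bounds. Under Assumption 1, [1, Theorem 6] gives regret $2C_{max}T|\Theta|C_d(\log n/n)^{\alpha/(2\alpha+d)}$ with probability $1-1/n$, for an explicit constant $C_d$. At $\delta=1/n$, our bound is of strictly smaller order in $n$ in every case that theorem covers. If $\mathcal A$ is finite and $K(\pi_{BO})<\infty$, the exponent becomes $1/2$ and Assumption 1 can be dropped.

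The stability bound of [2, Corollary 1] applies when the one-step probabilities of any two tasks are within a factor $\gamma$. After tuning, it has order $C_{max}T^{3/2}\gamma^T\sqrt{|\mathcal A|}\,n^{-1/4}$. In that setting (2) gives $\bar K\le\gamma^T$, so our bound has order $C_{max}T^{3/2}\gamma^{T/2}\sqrt{\log|\mathcal A|}\,n^{-1/2}$.

**Remark 1 (Empirical risk minimization does not attain $\varepsilon_2$).** Let $T=2$ and $\mathcal A=\{0,1\}$, and let $\theta=(x,y)$ be uniform on $[0,1]\times\{0,1\}$. The first step is free. Action $0$ leads to a common state with cost $1/4$. Action $1$ leads to the state $x$, where the cost is $\mathbf 1\{a_1\ne y\}$. The final state is common to all tasks.

The empirically optimal policy takes action $1$ and memorizes the training labels, so its regret is $1/4$ for every $n$. However, $K(\pi_{BO})=1$, and Theorem 6 gives regret $O(\sqrt{\log n/n})$.

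### 4.1 A Matching Lower Bound

**Theorem 7.** Let $T\ge2$, $2\le|\mathcal A|<\infty$, $K\ge2$ and $n\ge1$.

(a) There are a map $g$ and a finite family of priors, each with $\sup_\pi K(\pi)\le K$, such that every learner has expected regret at least

$$c\,C_{max}T\min\Big\{\sqrt{KT\log|\mathcal A|/n},\ 1\Big\}$$

for some prior in the family. The constant $c>0$ is universal.

(b) For every $d\ge1$ and $\alpha\in(0,1]$, there is such a family whose priors also satisfy Assumption 1, with $\Theta=[-1,2]^d$ and $C_\alpha=1$, and for which the lower bound is

$$c_{d,\alpha}\,C_{max}T\min\Big\{\sqrt{KT\log|\mathcal A|/n},\ n^{-\frac\alpha{2\alpha+d}}\Big\}.$$

Integrating the tail in Theorem 6 contributes $O(Bn^{-1/2})$, which both rates absorb. Thus (a) is the minimax expected regret over problems with $\bar K\le K$, up to a universal constant. Likewise, (b) is the minimax rate over those that also satisfy the stated smoothness condition, up to a constant depending on $d$ and $\alpha$.

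### 4.2 Bounds for Tabular Tasks

**Corollary 8.** In Example 1, every prior and every policy satisfy $K(\pi)\le\min\{(4T)^{d/2},(|\mathcal S||\mathcal C|)^T\}$. In particular, with probability at least $1-\delta$,

$$\mathcal R(\widehat\pi)\le\frac{C_{max}T}{\sqrt n}\Big(8(4T)^{d/4}\sqrt{T\log|\mathcal A|}+4\sqrt{\log(3/\delta)}\Big).$$

For regret $\varepsilon B$, the required number of tasks grows as $\varepsilon^{-2}$, compared with $\varepsilon^{-2-d/\alpha}$ in [1]. Counting policies also gives $\varepsilon^{-2}$ [2, Proposition 1], but with a factor $(|\mathcal S||\mathcal A||\mathcal C|)^T$. Corollary 8 has both the rate $n^{-1/2}$ and polynomial dependence on $T$.

### 4.3 Bounds for Priors with Low Dimensional Structure

The same learner adapts to low dimensional structure without a dimensionality reduction step. In this section $\mathcal A$ is finite, $\Theta\subset\mathbb R^d$, and the initial distribution is common to all tasks.

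For $q\in\{1,2\}$ and probability measures with $\nu$-densities $p,p'$, let $\rho_q=\|p^{1/q}-p'^{1/q}\|_{L^q(\nu)}$. These are the $L_1$ and Hellinger distances.

**Assumption 2.** For all $s,a,\theta,\theta'$, we have $\rho_q\big(P_\theta(\cdot,\cdot\mid s,a),P_{\theta'}(\cdot,\cdot\mid s,a)\big)\le C_g\|\theta-\theta'\|$, where $C_g>0$.

**Assumption 3.** There are $k,D>0$ such that, for every $\epsilon>0$, the nonempty set $\Theta_0\subset\Theta$ contains an $\epsilon$-net of size at most $\max\{1,(D/\epsilon)^k\}$.

For $q=1$, Assumption 2 is the Lipschitz assumption of [1], up to the choice of norm on $\mathbb R^d$. The set $\Theta_0$ may be curved or fractal, and it need not contain the support of $f$.

**Theorem 9.** Let Assumptions 2 and 3 hold, and suppose that

$$\zeta:=\max\{1,(T^{1/q}C_gD)^k\}\,\frac{T\log|\mathcal A|}{n}\le1 .$$

Let $\omega=\zeta^{\min\{1/2,\,q/k\}}$ if $k\ne2q$, and $\omega=\zeta^{1/2}\log^q(e/\zeta)$ if $k=2q$. With probability at least $1-\delta$,

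$$\mathcal R(\widehat\pi)\le C_{max}T\left(c_k\,\omega+4TC_g^q\;\mathbb E_{\theta\sim f}\,\mathrm{dist}(\theta,\Theta_0)^q+4\sqrt{\log(3/\delta)/n}\right),$$

where $c_k$ depends only on $k$. For every integer $k\ge1$ and every $T\ge2$, no learner can guarantee a larger exponent of $1/n$, even for priors supported on $\Theta_0$.

The PCA bound [1, Theorem 9] assumes that the covariance eigenvalues beyond the first $d'$ are at most $\epsilon$, and that the projected prior is $\alpha'$-Hölder. Its exponent is $\alpha'/(2\alpha'+d')\le1/(d'+2)$. It also has a term of order $C_{max}T^2C_g\sqrt{\epsilon(d-d')}$ that does not decay with $n$.

Take $\Theta_0$ to be the projection of the bounded support onto the affine principal subspace, assuming as in [1] that $g$ is defined and Lipschitz on projected parameters. Then $k=d'$ and $\mathbb E\,\mathrm{dist}(\theta,\Theta_0)^2\le\epsilon(d-d')$. With $q=1$ we obtain a residual of the same form and the exponent $\min\{1/2,1/d'\}$, with no smoothness of the prior. With $q=2$ the exponent is $\min\{1/2,2/d'\}$, and the residual is linear in $\epsilon$.

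The learner does not use $\Theta_0$, so we may choose the best set for each $n$. In particular, taking the support itself shows that the regret tends to zero.

A stronger form of regularity removes the dimension from the exponent altogether.

**Proposition 10.** Let $f$ be supported on a set satisfying Assumption 3. Suppose that, for all $s,a,\theta,\theta'$,

$$1+\chi^2\big(P_\theta(\cdot,\cdot\mid s,a)\,\|\,P_{\theta'}(\cdot,\cdot\mid s,a)\big)\le e^{C_g^2\|\theta-\theta'\|^2},$$

as is the case in Example 2. Then $K(\pi)\le e\max\{1,(2\sqrt TC_gD)^k\}$ for every policy, and Theorem 6 gives the rate $n^{-1/2}$.

## 5 Related Work

The closest works are [1] and [2], to which we owe the formulation and, in the case of [1], the KDE candidate. We know of no earlier matching upper and lower bounds for this problem. Simchowitz et al. [6] study sensitivity to a misspecified prior. Ye et al. [7], Mutti and Tamar [8], and Ni and Kamgarpour [9] bound test-time regret against the optimal policy of the test task, which is a different benchmark. Schnitzer et al. [10] certify the performance of an already trained policy.

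Information-theoretic bounds for meta learning [11] use the information between the training data and the learner's output; see [12] for meta RL under distribution shift. In contrast, $K(\pi_{BO})$ depends only on the problem. Closer in spirit, Zisselman et al. [13] relate generalization in behavioral cloning to the task information available to the expert.

Several of our tools have known origins. The norm $\|\cdot\|_{(\lambda)}$ is the $\ell_1$–$\ell_2$ interpolation norm that Montgomery-Smith [14] used for Rademacher sums, and Lemma 2 is a one-sided variant of his upper tail bound. Our penalty is related to robust variance regularization [15]. The use of pessimism to obtain a guarantee that involves only the comparator comes from offline RL [16]. Sibson information is known to govern the approximation of a mixture by sampled components in the soft covering problem [17], and Lemma 4 is a second-moment calculation of that kind.

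Corollary 8 uses the Krichevsky–Trofimov estimator [18], and the lower bounds use Assouad's method [19]. The multiscale argument in Theorem 9 follows Dudley [20]. For $q=1$, the exponent in its upper bound can also be obtained from classical Wasserstein convergence rates and the simulation lemma of [1]. That route does not give the exponent for $q=2$.

## 6 Discussion & Future Work

For problems with $\bar K\le K$, order $KT\log|\mathcal A|/\varepsilon^2$ training tasks are sufficient for regret $\varepsilon C_{max}T$, and are necessary in the worst case. A high dimensional prior is therefore an obstacle only to the extent that trajectories can resolve it.

Two questions remain open here. Can the $\log n$ in $\varepsilon_2$ be removed? Can the posterior over training tasks be replaced by a learned task classifier, with a comparable guarantee?

## A Appendix

### A.1 Limitations

The results are statistical. As in [1], the learner knows the training MDPs and solves a planning problem over histories, which is intractable in general.

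For infinite action sets, Lemmas 3 and 4 compete only with $\Pi_\kappa$. Against unrestricted policies, our gain over [1, Theorem 6] is then only the logarithm. Theorem 7(b), with $|\mathcal A|$ large, shows that no greater worst-case gain is possible.

The hard instances may depend on $n$, and their state spaces grow with $T$ and $K$. We do not claim that the powers of $T$ in Corollary 8, Theorem 9 or Proposition 10 are optimal.

### A.2 The Penalty Absorbs the Sampling Noise

*Proof of Lemma 2.* By symmetry, assume $z\ge0$. Write $\epsilon z=(\epsilon_iz_i)_i$ and $Z=\sum_i\epsilon_iz_i-\|(\epsilon z)_+\|_{(\lambda)}$.

If $z$ has at most $8\lambda$ nonzero entries, the indicator of its support lies in $U$. Then $Z\le0$ and we are done.

Otherwise, by continuity, there is $\eta>0$ such that $u_i=\min\{1,\eta z_i\}$ satisfies $\sum_iu_i^2=8\lambda$. Using this $u$ in the definition of the norm gives $Z\le\sum_iY_i$, where

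$$Y_i=\begin{cases}(1-u_i)z_i&\text{if }\epsilon_i=1,\\-z_i&\text{if }\epsilon_i=-1.\end{cases}$$

In the first case $\eta Y_i=u_i(1-u_i)$, and in the second $\eta Y_i\le-u_i$. Since $\cosh t\le e^{t^2/2}$,

$$\mathbb Ee^{\eta Y_i/2}\le\tfrac12\big(e^{u_i(1-u_i)/2}+e^{-u_i/2}\big)=e^{-u_i^2/4}\cosh\Big(\frac{u_i}2-\frac{u_i^2}4\Big)\le e^{-u_i^2/8}.$$

Independence gives $\mathbb Ee^{\eta Z/2}\le e^{-\lambda}$. The inequality $t_+\le e^{t-1}$ then gives $\mathbb EZ_+\le2e^{-\lambda}/(e\eta)$. Finally,

$$\|z\|_{(\lambda)}\ge\sum_iu_iz_i\ge\frac1\eta\sum_iu_i^2=\frac{8\lambda}\eta .$$

Hence $\mathbb EZ_+\le e^{-\lambda}\|z\|_{(\lambda)}/(4e\lambda)$, which suffices because $\lambda\ge1/2$. ∎

### A.3 Regret Bounds Using Pessimistic Trajectory Densities

*Proof of Lemma 3.* Since $\underline V(\widehat\pi_\lambda)\ge\underline V(\pi)$,

$$V(\pi)-V(\widehat\pi_\lambda)\le G:=\big[V(\pi)-\underline V(\pi)\big]+\sup_{\pi'\in\Pi_\kappa}\big[\underline V(\pi')-V(\pi')\big].$$

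*The first term.* The unpenalized empirical value is unbiased and $r\le1$. So this term has expectation at most $\Psi_\lambda(\pi)$.

*The supremum.* Draw an independent sample $\theta_1',\dots,\theta_m'$. Let $\nu$ be the sum of the $2m$ laws $P^{\pi_0}_{\theta_i}$ and $P^{\pi_0}_{\theta'_i}$. Denote their densities by $x_i$ and $x_i'$, and put $z=x-x'$.

For $\pi'\in\Pi_\kappa$ and every $\theta$, we have $dP^{\pi'}_\theta=w_{\pi'}\,dP_\theta^{\pi_0}$, where

$$w_{\pi'}(h)=\prod_{t<T}\frac{d\pi'(\cdot\mid h_t)}{d\pi_0(\cdot\mid h_t)}(a_t)\in[0,\kappa^T].$$

This weight does not depend on $\theta$, so it factors out of the norm. Using $0\le z_+\le x$,

$$\underline V(\pi')-\frac1m\sum_iV_{\theta_i'}(\pi')=\frac1m\int w_{\pi'}\,r\,\Big(\sum_iz_i-\|x\|_{(\lambda)}\Big)d\nu\le\frac{\kappa^T}m\int\Phi(z)\,d\nu .$$

The right side does not involve $\pi'$. Average over the second sample, take the supremum over $\pi'$, and average over the first sample. This gives

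$$\mathbb E\sup_{\pi'\in\Pi_\kappa}\big[\underline V(\pi')-V(\pi')\big]\le\frac{\kappa^T}m\,\mathbb E\int\Phi(z)\,d\nu .$$

Exchanging $\theta_i$ and $\theta_i'$ preserves both $\nu$ and the joint law of the samples, and it negates $z_i$. We may therefore insert independent uniform signs. By Tonelli's theorem and Lemma 2, applied at each $h$,

$$\mathbb E\int\Phi(z)\,d\nu=\mathbb E\int\mathbb E_\epsilon\Phi(\epsilon z)\,d\nu\le\frac{e^{-\lambda}}2\,\mathbb E\int\big(\|x\|_{(\lambda)}+\|x'\|_{(\lambda)}\big)d\nu=m\,e^{-\lambda}\Psi_\lambda(\pi_0).$$

Thus $\mathbb EG\le\Psi_\lambda(\pi)+\kappa^Te^{-\lambda}\Psi_\lambda(\pi_0)$.

*Concentration.* For $x\ge0$ let

$$F(x)=\sum_ix_i-\|x\|_{(\lambda)}=\min_{u\in U}\sum_i(1-u_i)x_i .$$

If $x^{(i)}$ is $x$ with coordinate $i$ set to zero, then $F(x^{(i)})\le F(x)\le F(x^{(i)})+x_i$. Multiply by $r/m$ and integrate. For every $\pi'$, this places $\underline V(\pi')$ in an interval of length $1/m$ that does not depend on $\theta_i$. Replacing one task therefore changes $G$ by at most $2/m$, and Theorem 1 completes the proof. ∎

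*Proof of Lemma 4.* The first bound in (3) gives $\Psi_\lambda(\pi)\le1$. If $K(\pi)<\infty$, use a common dominating measure. The second bound in (3) and Jensen's inequality give

$$\Psi_\lambda(\pi)\le\frac{\sqrt{8\lambda}}m\int\sqrt{m\,\mathbb E_\theta\, p_\theta(h)^2}\,d\nu=\sqrt{8\lambda K(\pi)/m}.\qquad∎$$

### A.4 Gaussian KDE Bounds in $L_1$

*Proof of Lemma 5.* By the optimality of $\widehat\pi_G$,

$$V(\pi_{BO})-V(\widehat\pi_G)\le\int_\Theta\big(V_\theta(\pi_{BO})-V_\theta(\widehat\pi_G)\big)(f-\widehat f_G)\,d\theta\le\int_\Theta|f-\widehat f_G|\,d\theta .$$

Let $b$ be the bandwidth and $Z$ a standard Gaussian vector. The pointwise bias of $\widehat f_G$ is at most $C_\alpha b^\alpha\mathbb E\|Z\|^\alpha\le C_\alpha b^\alpha d^{\alpha/2}$. Its integrated variance is at most $(4\pi)^{-d/2}/(mb^d)$. By Cauchy–Schwarz,

$$\mathbb E\int_\Theta|f-\widehat f_G|\,d\theta\le|\Theta|C_\alpha d^{\alpha/2}b^\alpha+\sqrt{\frac{|\Theta|}{mb^d}}=C_f\,m^{-\frac\alpha{2\alpha+d}}.$$

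Replacing one task changes the integral by at most $2/m$. Apply Theorem 1. ∎

### A.5 Combining the Candidates

*Proof of Theorem 6.* Put $t=\sqrt{2\log(3/\delta)/m}=2\sqrt{\log(3/\delta)/n}$. By Lemmas 3 and 5, each candidate has regret at most $B(\beta+t)$ with probability at least $1-\delta/3$, where $\beta$ is the following deterministic number.

- For $\widehat\pi_{\lambda_1}$, $\beta=\Psi_{\lambda_1}(\pi_{BO})+\Psi_{\lambda_1}(\pi_0)$. By Lemma 4, this is at most $\varepsilon_1$.
- For $\widehat\pi_{\lambda_2}$, $\beta=\Psi_{\lambda_2}(\pi_{BO})+1/n$. By Lemma 4, this is at most $4\sqrt{\lambda_2K(\pi_{BO})/n}+1/n\le\varepsilon_2$.
- For $\widehat\pi_G$ under Assumption 1, $\beta=C_fm^{-\alpha/(2\alpha+d)}\le\varepsilon_3$.

Let $\pi^\circ$ be the candidate with the smallest $\beta$, and condition on the first $m$ tasks. For any other candidate $\pi'$, the variable $V_\theta(\pi')-V_\theta(\pi^\circ)$ lies in $[-1,1]$. By Theorem 1, its average over the last $m$ tasks exceeds its mean by more than $t$ with probability at most $\delta/3$.

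There are at most two other candidates. So, with probability at least $1-\delta$, we have $V(\widehat\pi)\ge V(\pi^\circ)-t$ and $\mathcal R(\widehat\pi)\le B(\beta+2t)$. ∎

For finite $\mathcal A$, the same event gives

$$\mathcal R(\widehat\pi)\le B\Big(2\sup_\pi\Psi_{\lambda_1}(\pi)+4\sqrt{\log(3/\delta)/n}\Big). \tag{4}$$

### A.6 Lower Bounds

*Proof of Theorem 7.* Put $\tau=\lfloor T/2\rfloor$, $I_0=\lfloor K/2\rfloor$ and $J_0=\lfloor\tau\log_2|\mathcal A|\rfloor$. Then $I_0J_0\ge KT\log|\mathcal A|/24$.

For any real $N^*\in[1,I_0J_0]$, set $J=\min\{J_0,\lfloor N^*\rfloor\}$, $I=\lfloor N^*/J\rfloor$ and $N=IJ$. These satisfy $I\le I_0$ and $N^*/2\le N\le N^*$. We choose $N^*$ separately for the two parts.

*The tasks.* Let $H=T$, and fix a surjection $v:\mathcal A^\tau\to\{\pm1\}^J$. A task of type $(i,j,y)\in[I]\times[J]\times\{\pm1\}$ behaves as follows.

- The initial state is common to all tasks, and the first transition reveals $i$.
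- From then on, the state records the time, $i$, and those of $a_1,\dots,a_\tau$ that have been played.
- The cost is zero before time $\tau$. At each time $\tau,\dots,T-1$ it equals $C_{max}\mathbf 1\{v_j(a_1,\dots,a_\tau)\ne y\}$.

We also allow a null task, which reveals $i=1$ and never incurs cost.

Given a policy $\pi$, let $Q$ be the trajectory law obtained by drawing $i$ and the single cost indicator uniformly and independently. Every task satisfies $P_\theta^\pi\le2I\,Q$. By (2), $K(\pi)\le K$ for every prior.

*Reduction to testing.* We construct priors $f_\sigma$, indexed by $\sigma\in\{\pm1\}^{I\times J}$, with two properties:

1. Type $(i,j,\sigma_{ij})$ is more probable than type $(i,j,-\sigma_{ij})$ by exactly $\Delta>0$.
2. If $\sigma$ and $\sigma'$ differ in one coordinate, then $\chi^2(f_\sigma\|f_{\sigma'})\le1/(2n)$.

Until it has chosen $a_\tau$, the agent learns only $i$ about the task. Let $\xi_{ij}$ be the probability that its policy, having seen $i$, produces $v_j\ne\sigma_{ij}$. Since $v$ is onto, the Bayes-optimal policy has every $\xi_{ij}=0$. The regret is therefore $C_{max}(T-\tau)\Delta\sum_{i,j}\xi_{ij}$.

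By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the laws of the training sample under neighboring $\sigma,\sigma'$ are within total variation $1/2$. If they differ at $(i,j)$, the two expectations of $\xi_{ij}$ thus sum to at least $1/2$. Averaging over $\sigma$ and using $T-\tau\ge T/2$, we find that every learner satisfies

$$\max_\sigma\mathbb E\,\mathcal R\ge BN\Delta/8. \tag{5}$$

*Part (a).* Take $N^*=\min\{I_0J_0,n\}$ and $\eta=\frac14\sqrt{N/n}$. Give type $(i,j,y)$ probability $(1+\eta y\sigma_{ij})/(2N)$. Then $\Delta=\eta/N$, and neighboring priors have

$$\chi^2=\frac{4\eta^2}{N(1-\eta^2)}\le\frac1{2n}.$$

Now (5) gives

$$\max_\sigma\mathbb E\,\mathcal R\ge\frac B{32}\sqrt{N/n}, \tag{6}$$

which proves (a).

*Part (b).* Take $N^*=\min\{I_0J_0,n^{d/(2\alpha+d)}\}$ and $M=\lceil(2N)^{1/d}\rceil$, so that $2N\le M^d\le2^{d+1}N$. Divide $[0,1]^d$ into $M^d$ equal cubes, and label the interiors of $2N$ of them $E_{ijy}$. Let $g$ map $E_{ijy}$ to the task of type $(i,j,y)$, and the rest of $\Theta$ to the null task. Define

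$$f_\sigma(\theta)=2^{-d}\prod_{l=1}^d\big(1-\mathrm{dist}(\theta_l,[0,1])\big)_++2^{-d}\eta\sum_{i,j,y}y\,\sigma_{ij}\,\mathrm{dist}(\theta,E_{ijy}^c)^\alpha,$$

where $\theta_l$ is the $l$-th coordinate and $\eta=\frac14\min\{1,\sqrt{M^{d+2\alpha}/n}\}$.

The first term integrates to one and equals $2^{-d}$ on the unit cube. The bumps cancel in pairs under integration, and $f_\sigma\ge2^{-d-1}$ on the unit cube. So $f_\sigma$ is a density on $\Theta$.

The product is $\alpha$-Hölder with constant $\sqrt d$. The sum of disjointly supported bumps is $\alpha$-Hölder with constant $2$. Hence $f_\sigma$ has Hölder constant at most $2^{-d}(\sqrt d+1)\le1$.

Let $\beta_0>0$ be the integral over the unit cube of the $\alpha$-th power of the distance to its boundary. Property 1 holds with $\Delta=2^{1-d}\eta\beta_0M^{-d-\alpha}$. Neighboring densities differ on two cubes, by at most $2^{1-d}\eta M^{-\alpha}$, so

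$$\chi^2\le2M^{-d}\,\frac{(2^{1-d}\eta M^{-\alpha})^2}{2^{-d-1}}\le8\eta^2M^{-d-2\alpha}\le\frac1{2n}.$$

By (5) and the bounds on $M^d$, the expected regret is at least $c'_{d,\alpha}B\min\{N^{-\alpha/d},\sqrt{N/n}\}$ for some $\sigma$. Since $N\le n^{d/(2\alpha+d)}$, this minimum equals $\sqrt{N/n}$. The bound $N\ge N^*/2$ proves (b). ∎

### A.7 Information in Tabular Trajectories

*Proof of Corollary 8.* Apply (2) with $Q$ the trajectory law of the MDP whose transitions and costs are uniform. This gives $K(\pi)\le(|\mathcal S||\mathcal C|)^T$.

For the other bound, call each distribution $P(\cdot\mid s,a)$ or $C(\cdot\mid s,a)$ a row. The alphabet sizes of the rows sum to $d$. Let $Q$ be the trajectory law when $\pi$ faces the following environment. A row with $M$ symbols, which has so far emitted symbol $j$ exactly $N_j$ times, emits $j$ next with probability $(N_j+\frac12)/(\sum_lN_l+\frac M2)$. Initial states have their true distribution.

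Fix a trajectory and a row with final counts $N_1,\dots,N_M$, whose total is $1\le N\le T$. Write $(x)_N=x(x+1)\cdots(x+N-1)$. The row contributes the factor $\prod_j(\frac12)_{N_j}/(\frac M2)_N$ to $Q(h)$. It contributes at most $\prod_j(N_j/N)^{N_j}$ to $P^\pi_\theta(h)$.

The function $\varphi(x)=\log\Gamma(x+\frac12)-\log\Gamma(\frac12)-x\log x$ vanishes at $0$. It is concave, because

$$\varphi''(x)=\sum_{l\ge0}\frac1{(x+l+\frac12)^2}-\frac1x\le\sum_{l\ge0}\frac1{(x+l)(x+l+1)}-\frac1x=0.$$

Hence $\varphi(N)\le\sum_j\varphi(N_j)$, which says that $\prod_j(N_j/N)^{N_j}\le\prod_j(\frac12)_{N_j}/(\frac12)_N$. The ratio of the two contributions is therefore at most

$$\frac{(M/2)_N}{(1/2)_N}=\prod_{l=0}^{N-1}\Big(1+\frac{M-1}{2l+1}\Big)\le\prod_{l=0}^{N-1}\Big(1+\frac1{2l+1}\Big)^{M-1}=\left(\frac{4^N}{\binom{2N}N}\right)^{M-1}\le(4T)^{M/2}.$$

The last step uses $\binom{2N}N\ge4^N/(2\sqrt N)$. Unused rows contribute the ratio $1$, and the policy and initial-state factors cancel. So $P^\pi_\theta\le(4T)^{d/2}Q$. Apply (2) and Theorem 6. ∎

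### A.8 Regret Bounds from Low Dimensional Structure

*Proof of Theorem 9.* Put $\Lambda=T^{1/q}C_g$, and fix any policy $\pi$.

*From steps to trajectories.* The overlap $1-\rho_q^q/2$ equals $\int\min\{p,p'\}$ for $q=1$, and $\int\sqrt{pp'}$ for $q=2$. In both cases, the integrand for a product of conditional densities is at least the product of the one-step integrands.

Common policy and initial-state kernels have overlap one, and discarding a state at a reset cannot decrease the overlap. Integrating out the steps from last to first shows that the trajectory overlap is at least $(1-C_g^q\|\theta-\theta'\|^q/2)_+^T$. By Bernoulli's inequality,

$$\rho_q(P_\theta^\pi,P^\pi_{\theta'})\le\Lambda\|\theta-\theta'\|. \tag{7}$$

*An auxiliary norm.* For a tuple of functions $y=(y_1,\dots,y_m)$, define

$$\mathsf N(y)=\Big(\frac1m\int\big\|(|y_i|^q)_i\big\|_{(\lambda_1)}\,d\nu\Big)^{1/q}.$$

The map $y\mapsto\max_{u\in U}(\sum_iu_i|y_i|^q)^{1/q}$ is a norm on $\mathbb R^m$. So $\mathsf N$ obeys the triangle inequality, by Minkowski's inequality. By (3),

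$$\mathsf N(y)^q\le\frac1m\sum_i\|y_i\|_{L^q}^q. \tag{8}$$

Now suppose that the $y_i$ comprise at most $S$ distinct functions, each of $L^q$ norm at most $\epsilon$, with multiplicities $m_l$. Split the vector $(|y_i|^q)_i$ into these groups and apply (3) to each. By Cauchy–Schwarz,

$$\mathsf N(y)^q\le\frac{\epsilon^q}m\sum_l\sqrt{8\lambda_1m_l}\le\epsilon^q\sqrt{8\lambda_1S/m}. \tag{9}$$

*Chaining.* Let $\ell=\lceil k^{-1}\log_2(1/\zeta)\rceil$. For $0\le j\le\ell$, take a $(2^{-j}/\Lambda)$-net $\mathcal N_j$ of $\Theta_0$ as in Assumption 3. Its size satisfies $8\lambda_1|\mathcal N_j|/m\le16\,\zeta\,2^{jk}$.

Let $\theta_i^\ell$ be the point of $\mathcal N_\ell$ nearest to $\theta_i$. Recursively, let $\theta_i^{j-1}$ be the point of $\mathcal N_{j-1}$ nearest to $\theta_i^j$. Ties are broken by a fixed rule. With $\nu$ dominating the finitely many laws involved, put

$$y_i=\Big(\frac{dP^\pi_{\theta_i}}{d\nu}\Big)^{1/q},\qquad y_i^{(j)}=\Big(\frac{dP^\pi_{\theta_i^j}}{d\nu}\Big)^{1/q},\qquad y_i^{(-1)}=0 .$$

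Then $\Psi_{\lambda_1}(\pi)=\mathbb E\,\mathsf N(y)^q$.

The increment $y_i^{(j)}-y_i^{(j-1)}$ is determined by $\theta_i^j$. Its $L^q$ norm is at most $2^{1-j}$: this follows from (7) for $j\ge1$, and the norm equals $1$ for $j=0$. Also by (7),

$$\|y_i-y_i^{(\ell)}\|_{L^q}\le2^{-\ell}+\Lambda\,\mathrm{dist}(\theta_i,\Theta_0).$$

Apply (9) to the increments and (8) to the remainder. Minkowski's inequality over the sample gives

$$\Psi_{\lambda_1}(\pi)^{1/q}\le\Lambda\big(\mathbb E\,\mathrm{dist}(\theta,\Theta_0)^q\big)^{1/q}+2^{-\ell}+2(16\zeta)^{\frac1{2q}}\sum_{j=0}^\ell2^{j(\frac k{2q}-1)}.$$

Up to a constant depending on $k$, the last two terms total at most $\zeta^{1/(2q)}$ if $k<2q$, at most $\zeta^{1/(2q)}\log(e/\zeta)$ if $k=2q$, and at most $\zeta^{1/k}$ if $k>2q$. Raising to the power $q$,

$$\Psi_{\lambda_1}(\pi)\le2TC_g^q\,\mathbb E\,\mathrm{dist}(\theta,\Theta_0)^q+\tfrac12c_k\,\omega .$$

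This holds for every $\pi$, so (4) proves the upper bound.

*Optimality of the exponent.* Let $M\ge1$ be an integer with $M^k\le n$. Use the tasks and priors leading to (6), with $J=1$ and with $i$ ranging over $[M]^k$. Give type $(i,1,y)$ the parameter $i/M+2ye_1\in\mathbb R^k$, where $e_1$ is the first basis vector. Let $\Theta=\Theta_0$ be the set of these points. It lies in a ball of radius $\sqrt k+2$, so the volume bound on nets gives Assumption 3 with $D=4(\sqrt k+2)$.

Modify the first transition so that it reveals $i$ with probability $M^{-q}/2$, and otherwise leads to a cost-free absorbing state. At the initial state, any two kernels are then within $\rho_q$-distance $1/M$, while distinct parameters are at least $1/M$ apart. At other states the kernel depends on the task only through $y$. There $\rho_q\le2$, while parameters with different $y$ are at least $3$ apart. So Assumption 2 holds with $C_g=1$.

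The modification multiplies every regret by $M^{-q}/2$. Hence (6) becomes $BM^{k/2-q}/(64\sqrt n)$. Taking $M=1$ gives order $n^{-1/2}$, and taking $M=\lfloor n^{1/k}\rfloor$ gives order $n^{-q/k}$. ∎

*Proof of Proposition 10.* Partition the support into at most $\max\{1,(2\sqrt TC_gD)^k\}$ cells of diameter at most $1/(\sqrt TC_g)$. Integrating out the steps from last to first gives

$$1+\chi^2(P^\pi_\theta\|P^\pi_{\theta'})\le e^{TC_g^2\|\theta-\theta'\|^2}.$$

In particular, the trajectory laws have densities $p_\theta$ with respect to a common $\nu$, and $\int p_\theta^2/p_{\theta'}\,d\nu\le e$ within each cell.

For a cell $E$ of positive mass, $p_f\ge f(E)\,\mathbb E[p_{\theta'}\mid\theta'\in E]$. Let $\theta,\theta'$ be independent draws from $f$. By (1) and the convexity of $t\mapsto1/t$,

$$K(\pi)\le\sum_Ef(E)\,\mathbb E\Big[\int\frac{p_\theta^2}{p_f}\,d\nu\ \Big|\ \theta\in E\Big]\le\sum_E\mathbb E\Big[\int\frac{p_\theta^2}{p_{\theta'}}\,d\nu\ \Big|\ \theta,\theta'\in E\Big].$$

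Each summand is at most $e$, which proves the claim. ∎
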